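# Solution Existence and Redundant Constraints for Infinite Quadratic Programs in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study infinite quadratic programs with positive semi-definite costs and equality constraints on the lattice $\mathbf Z^2$ (time and one space dimension). Each site carries boundedly many variables and constraints, the cost is a sum over sites, and the constraints have finite range. Schochetman, Smith and Tsui derived solution existence from a closed range condition, for which they gave a sufficient test in terms of finite truncations. We show that this test becomes necessary once redundant rows are discarded.

The main result is that every bounded operator on $\mathbf Z^2$ with finite range and closed range has a subset of rows which is a Riesz basis of its row space. No periodicity is assumed, and for finite matrices the bound is independent of both dimensions of the grid.

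Suppose the cost is coercive off its kernel and the constraint operator has closed range. It follows that the program is solvable for every feasible right-hand side if and only if it can be made nondegenerate, without loss, by deleting constraints and fixing variables at zero. We also show that every planar frame with a finite range Gram matrix contains a Riesz basis. The main result fails if finite range is weakened to Gaussian decay, and it fails on a regular tree. Dimensions three and higher are left open.

## 1 INTRODUCTION

The subject of this paper is the problem

$$\min\ \langle x,Qx\rangle\quad\text{subject to}\quad Ax=b,\quad x\in H. \tag{$\mathcal Q$}$$

Here $H=\ell^2(\mathcal J)$ and $M=\ell^2(\mathcal I)$ are real sequence spaces, $A:H\to M$ is bounded, and $Q\ne0$ is bounded and positive semi-definite. Put $K=\ker Q$, $L=K^\perp$ and $B=A|K$. The minimum modulus of a bounded operator $T$ is

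$$\alpha(T)=\inf\{\|Tx\|:\ x\perp\ker T,\ \|x\|=1\}.$$

It is positive exactly when $T$ has closed range. For a set $S$ of rows, $T_S$ denotes the operator formed by those rows.

We use two results of Schochetman, Smith and Tsui (1997), their Theorems 2.2 and 2.6.

**(a)** If $\alpha(Q)>0$ and $\alpha(B)>0$, then $(\mathcal Q)$ has an optimal solution for every $b\in\operatorname{ran}A$.

**(b)** If finite sets $S_k$ increase to the set of all rows of $T$, then $\alpha(T)\ge\inf_k\alpha(T_{S_k})$.

Together these test for existence by means of finite matrices. The test can fail on a solvable problem. For instance, minimize $\sum u_i^2$ subject to $y_i-2y_{i-1}-u_i=b_i$ for $i\ge1$, with $y_0=0$. Then $\alpha(B)\ge1$, but the first $k$ rows of $B$ have minimum modulus at most $2^{1-k}$. The cause is the first row of $B$, whose removal leaves an invertible operator.

This raises the question whether redundant rows are the only possible cause of failure. In a finite matrix, one can always discard rows until the rest are independent. However, the standard bounds for doing so lose a factor which grows with the size of the matrix (Gu and Eisenstat, 1996), so they do not pass to the limit.

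For infinite systems, the closest results are in frame theory. Balan, Casazza and Landau (2011) showed that a localized frame contains subframes of density arbitrarily near the critical value. Bownik and van Velthoven (2025, 2026) obtained frames and Riesz sequences near the critical density in reproducing kernel spaces. These results leave a small excess or deficit of rows, whereas we need an exact basis. Exact bases have been described for particular systems, such as Gaussian translates on the line (Baranov, Belov and Gröchenig, 2022). In the plane they can fail to exist even under Gaussian decay (Seip, 1992). The associated topological obstruction is known to vanish for periodic operators of finite range (Chen, Mazaheri, Seidel and Tang, 2014), but this does not produce a basis among the given rows.

We answer the question affirmatively for all operators of finite range in the plane. A model case is a time-varying production line with arbitrarily many stations, each coupled to its neighbors and to the preceding period. Our bounds depend on neither the horizon nor the number of stations.

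In section 2, we state the selection theorem and derive its consequences for $(\mathcal Q)$. Its proof occupies the next two sections. In section 3, we rescale the rows so that the projection onto the range couples distant regions only weakly. This is the main new step, and it uses finite range in both directions. In section 4, we select rows by a determinantal measure and the Lovász local lemma. The estimate used there borrows the logarithmic weights of McBryan and Spencer (1977). It was also suggested by the moment method of Aizenman and Molchanov (1993) and the rigidity phenomenon of Ghosh and Peres (2017). Section 5 treats frames and splines and gives two counterexamples. The determinantal estimates are proved in the Appendix.

## 2 OPTIMAL SOLUTION EXISTENCE

Each index $i$ of $\mathcal I$ or $\mathcal J$ has a *site* $z_i=(s_i,t_i)\in\mathbf Z^2$, thought of as a station and a period. Each site carries at most $n$ rows and at most $n$ columns, and may carry none. We write $|i-j|$ for the sup-norm distance between sites. A function of sites or indices also denotes the corresponding diagonal operator, and $1_S$ is the indicator of $S$.

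A bounded operator $T:\ell^2(\mathcal J)\to\ell^2(\mathcal I)$ has *finite range* if $T_{ij}=0$ for $|i-j|>r$, for some integer $r\ge1$. It is a *planar staircase* if

$$T_{ij}=0\quad\text{unless}\quad z_i-z_j\in\{0,1\}^2 .$$

An operator of finite range becomes a planar staircase, with a larger $n$, if column $j$ is moved to $\lfloor z_j/2r\rfloor$ and row $i$ to $\lfloor (z_i+(r,r))/2r\rfloor$. For $0<\alpha<1$, let $\mathcal T(n,\alpha)$ be the class of real or complex planar staircases with $\|T\|\le1$ and $\alpha(T)\ge\alpha$.

We call $S\subseteq\mathcal I$ a *row basis* of an operator $T$ with closed range if $v\mapsto1_Sv$ maps $\operatorname{ran}T$ bijectively onto $\ell^2(S)$. Equivalently, $T_S$ is onto and $\ker T_S=\ker T$.

**THEOREM 2.1.** There is $c(n,\alpha)>0$ such that every $T\in\mathcal T(n,\alpha)$ has a row basis $S$ with

$$\|1_Sv\|\ge c(n,\alpha)\|v\|,\qquad\forall v\in\operatorname{ran}T .$$

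In particular, every operator on $\mathbf Z^2$ with finite range and closed range has a row basis.

The proof is in sections 3 and 4. For the rest of this section, $A$ is a planar staircase and $Q=\bigoplus_zQ_z$ acts separately at each site.

For $S\subseteq\mathcal I$ and $J\subseteq\mathcal J$, the *reduced problem* is

$$\min\ \langle x,Qx\rangle\quad\text{subject to}\quad A_Sx=1_Sb,\quad x\in\ell^2(J).$$

The reduction is *exact* if, for every $b\in\operatorname{ran}A$, its feasible points are feasible for $(\mathcal Q)$ and realize all the cost values of $(\mathcal Q)$. It is *nondegenerate* if $A_S$ maps $\ell^2(J)$ onto $\ell^2(S)$ and $Q$ is coercive on $\ell^2(J)\cap\ker A_S$.

**THEOREM 2.2.** Suppose $\alpha(Q)>0$ and $\alpha(A)>0$. The following are equivalent.

(i) $(\mathcal Q)$ has an optimal solution for every $b\in\operatorname{ran}A$.

(ii) $B$ has closed range.

(iii) There are finite sets of rows $S_1\subseteq S_2\subseteq\cdots$, with union $S_\infty$, such that $\ker B_{S_\infty}=\ker B$ and $\inf_k\alpha(B_{S_k})>0$.

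(iv) $(\mathcal Q)$ has an exact, nondegenerate reduction.

The equivalence of (ii) and (iii) needs neither hypothesis.

**PROOF.** Let $E_K$ and $E_L$ be the orthogonal projections onto $K$ and $L$.

(i) ⇒ (ii). Let $\xi$ lie in the closure of $E_L(\ker A)$. For $b=A\xi$, the infimum in $(\mathcal Q)$ is zero. It is attained, so $\xi\in E_L(\ker A)$. Thus $E_L(\ker A)$ is closed, and so is its preimage $K+\ker A$. Since $A$ induces an isomorphism of $H/\ker A$ onto the closed space $\operatorname{ran}A$, the space $A(K)$ is closed.

(ii) ⇒ (i). This is (a).

(ii) ⇒ (iii). The planar staircase $AE_K$ has closed range, hence a row basis $S_\infty$. Then $B_{S_\infty}$ is onto and has the kernel of $B$. Its adjoint is bounded below, and the same bound holds for every finite subset of its rows.

(iii) ⇒ (ii). By (b), $\alpha(B_{S_\infty})>0$. The kernels agree, so $\alpha(B)\ge\alpha(B_{S_\infty})$.

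(ii) ⇒ (iv). Put $Z=K\cap\ker A$. We have $\|E_Lx\|\le C\|Qx\|$ and $\operatorname{dist}(E_Kx,Z)\le C\|AE_Kx\|$. Hence

$$\operatorname{dist}(x,Z)\le C(\|Ax\|+\|Qx\|).$$

So $x\mapsto(Ax,Qx)$ has closed range. Its adjoint has finite range, and its range is $Z^\perp$. Let $J$ be a row basis of this adjoint, and let $S$ be a row basis of $A$.

The restriction map $Z^\perp\to\ell^2(J)$ is an isomorphism. So is its adjoint, which is the orthogonal projection $\ell^2(J)\to Z^\perp$. Thus every $x\in H$ is congruent modulo $Z$ to an element of $\ell^2(J)$, which has the same cost and the same image under $A$. If $b\in\operatorname{ran}A$ and $Ax-b$ vanishes on $S$, then $Ax=b$. This proves exactness, and shows that $A_S$ maps $\ell^2(J)$ onto $\ell^2(S)$. We also obtain

$$\|x\|^2\le C\big(\|A_Sx\|^2+\langle x,Qx\rangle\big),\qquad\forall x\in\ell^2(J), \tag{2.1}$$

which gives coercivity.

(iv) ⇒ (i). A nondegenerate problem has an optimal solution. By exactness, it is optimal for $(\mathcal Q)$. ∎

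Nondegeneracy is the uniform form of the linear independence and second order conditions under which Shin, Anitescu and Zavala (2022) prove exponential decay of sensitivity. In the setting of Theorem 2.2, these conditions can be arranged whenever solutions exist for all feasible $b$. A standard argument (Demko, Moss and Smith, 1984) then gives convergent finite approximations.

Let $\Omega$ be a finite set of sites, and let $\partial\Omega$ consist of its sites at distance one from $\Omega^c$. With $S$ and $J$ as constructed above, keep the variables of $J$ in $\Omega$, and keep the rows $i\in S$ with $z_i-\{0,1\}^2\subseteq\Omega$. Minimize $\langle x,Qx\rangle+\|1_{\partial\Omega}x\|^2$ subject to these rows.

**COROLLARY.** Under the hypotheses and equivalent conditions of Theorem 2.2, this finite problem has a unique solution $x^\Omega$. The solution $x^*$ of the reduced problem satisfies

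$$\|x^\Omega_z-x^*_z\|\le C\theta^{\operatorname{dist}(z,\Omega^c)}\|b\|,\qquad\forall z\in\Omega,\ \forall b\in\operatorname{ran}A,$$

where $C$ and $\theta<1$ are independent of $\Omega$ and $b$.

**PROOF.** The retained rows involve only sites of $\Omega$, so they are uniformly independent. Every other row meets $\Omega$ only in $\partial\Omega$. By (2.1), the penalized cost is therefore uniformly coercive on the kernel of the retained rows. Hence the symmetric Karush–Kuhn–Tucker matrices $\mathcal K$ and their inverses are uniformly bounded.

For a small fixed $\gamma>0$, we have $\mathcal K^{-1}=\gamma\mathcal K\sum_k(I-\gamma\mathcal K^2)^k$. The $k$th term is geometrically small and vanishes between sites more than $2k+1$ apart. The restriction of $x^*$ and its multiplier satisfies the finite optimality equations, up to a residual supported on $\partial\Omega$ with norm at most $C\|b\|$. Apply the series to this residual. ∎

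**REMARK.** The existence claim in section 4 of Schochetman, Smith and Tsui (1997), which we do not use, needs a further hypothesis. Minimize $y_1^2+\sum u_i^2$ over square-summable sequences with $y_i=y_{i-1}+u_i$ and $y_0=1$. The infimum $1/2$ is not attained.

## 3 RESCALING THE CONSTRAINTS

Multiplying the rows of $T$ by positive factors, bounded above and below, does not change its row bases. It does change the orthogonal projection onto its range. We use this freedom to make that projection nearly commute with slowly varying functions.

**LEMMA 3.1.** Let $T\in\mathcal T(n,\alpha)$, and let $P$ be the orthogonal projection onto $\operatorname{ran}T$.

(i) The operator $P_r=I-(I-TT^*)^r$ satisfies $0\le P_r\le I$ and $\|P-P_r\|\le(1-\alpha^2)^r$. Its entries vanish for $|i-j|>r$, and its $i$th row depends only on the rows of $T$ within distance $r$ of $i$. In particular, $|P_{ij}|\le(1-\alpha^2)^{|i-j|-1}$.

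(ii) There are $a_0,C_1,\alpha_1>0$, depending only on $n$ and $\alpha$, such that $C_1^{-1}e^uTe^{-u}\in\mathcal T(n,\alpha_1)$ for every bounded, $a_0$-Lipschitz $u:\mathbf Z^2\to\mathbf R$.

**PROOF.** The spectrum of $TT^*$ lies in $\{0\}\cup[\alpha^2,1]$, and its entries vanish for $|i-j|>1$. This gives (i).

For (ii), we conjugate as in Combes and Thomas (1973). The generalized inverse $T^\dagger=\sum_{k\ge0}T^*(I-TT^*)^k$ has exponentially decaying entries. For small $a_0$, the Schur test bounds $T'=e^uTe^{-u}$ and $Y=e^uT^\dagger e^{-u}$ uniformly in $u$. Since $T'YT'=T'$, we have $\operatorname{dist}(x,\ker T')\le\|Y\|\|T'x\|$. ∎

Fix $T\in\mathcal T(n,\alpha)$ and an integer $N\ge2$, and put $\lambda=\sum_{k=2}^N1/k$. A *tile* $D$ is a rectangle of $m$ consecutive stations and $m^2$ consecutive periods. We write $i\in D$ if $z_i\in D$, and put $\varphi(z)=\operatorname{dist}(z,\mathbf Z^2\setminus D)$.

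For a given tile, choose the following parameters at random, the three items being independent:

- $a$ is uniform on $[0,a_0]$;
- $\ell$ equals $k\in\{2,\dots,N\}$ with probability $1/(k\lambda)$, and $\sigma$ is then a uniform residue modulo $\ell$;
- $\log\mu$ is uniform on $[0,N\lambda]$.

Call the periods $t\equiv\sigma\pmod\ell$ *walls*. Let $\hat t_i$ be the last wall not later than $t_i$. Put $w_i=1$ if row $i$ lies on a wall, and $w_i=\sqrt{1+\mu}$ otherwise. In the next two lemmas, $P$ is the orthogonal projection onto $we^{a\varphi}\operatorname{ran}T$.

Let $\bar w=(1+e^{N\lambda})^{1/2}$ and $\alpha_2=\alpha_1/\bar w$. The space just named is the range of

$$(\bar wC_1)^{-1}\,we^{a\varphi}Te^{-a\varphi}\in\mathcal T(n,\alpha_2). \tag{3.1}$$

Thus $P$ decays exponentially at a rate *independent of $m$*. Below, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with $n,\alpha,N$ fixed. They are uniform in $T$, the tile and the random parameters.

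**LEMMA 3.2.** We have

$$\mathbf E\sum_{i,j\in D}|P_{ij}|^2(s_i-s_j)^2\le\frac{4n}{a_0}\,m^3+o(m^3).$$

**PROOF.** Let $V=\operatorname{ran}P$. For a finite set $F$ of rows,

$$\dim(V\cap\ell^2(F))\le\operatorname{tr}(1_FP)\le\dim(1_FV).$$

Neither dimension is changed by rescaling rows. The space $1_FV$ is spanned by the restrictions of the rescaled columns of $T$, and the columns supported in $F$ belong to $V\cap\ell^2(F)$. So the two dimensions differ by at most the number of columns having non-zero entries both inside and outside $F$.

Apply this to the level sets in $\varphi=\sum_{k\ge1}1_{\{\varphi\ge k\}}$. Each column is split by at most one level set, and at most $4nm^3$ columns meet $D$. Hence $\operatorname{tr}(\varphi P)$ stays in an interval of length $4nm^3$ as $a$ varies.

Now fix $w$. Write $P=U(U^*U)^{-1}U^*$, where $U=e^{a\varphi}U_0$ and $U_0$ is an isometry onto $w\operatorname{ran}T$. Differentiation gives $dP/da=(I-P)\varphi P+P\varphi(I-P)$. Therefore

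$$\frac d{da}\operatorname{tr}(\varphi P)=2\|(I-P)\varphi P\|_{HS}^2=\sum_{i,j}|P_{ij}|^2(\varphi_i-\varphi_j)^2 .$$

The average of the right side over $a$ is thus at most $4nm^3/a_0$.

For all but $O(m^{5/2})$ rows $i\in D$, we have $|\varphi_i-\varphi_j|=|s_i-s_j|$ whenever $|i-j|\le\sqrt m$. Indeed, the exceptions lie within $O(\sqrt m)$ of the long sides or the long center line of $D$, or within $O(m)$ of its short sides. By exponential decay, the exceptional rows and the more distant pairs contribute $o(m^3)$. ∎

The leading constant in Lemma 3.2 does not depend on $N$. In the time direction, the corresponding constant tends to zero as $N$ grows.

**LEMMA 3.3.** We have

$$\mathbf E\sum_{i,j\in D}|P_{ij}|^2(\hat t_i-\hat t_j)^2\le\frac{8n}{\alpha_1^4\lambda}\,m^3+o(m^3).$$

**PROOF.** Fix $a$. In this proof, write $T$ for $C_1^{-1}e^{a\varphi}Te^{-a\varphi}\in\mathcal T(n,\alpha_1)$, and write $T_t$ for its rows in period $t$. Define

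$$\Psi=I+\mu\sum_{t\text{ not a wall}}T_t^*T_t,\qquad G=wT\Psi^{-1}T^*w .$$

The operator $\Psi$ is the identity on $\ker T$. On $(\ker T)^\perp$,

$$\alpha_1^2\Psi\le T^*T+\Psi-I=T^*w^2T\le\Psi .$$

Thus $wT\Psi^{-1/2}$ has norm at most one and minimum modulus at least $\alpha_1$. Consequently,

$$\alpha_1^2P\le G\le P, \tag{3.2}$$

however large $\mu$ may be. The Neumann series for $\Psi^{-1}$ shows that $G$ decays exponentially, at a rate independent of $m$. We first prove the desired estimate for $G$.

A row of period $t$ involves only columns of periods $t-1$ and $t$. So $\Psi$ is block diagonal, with one block for the columns of periods $t-\ell,\dots,t-1$, for each wall $t$. It follows that if $\hat t_i>\hat t_j$ and $G_{ij}\ne0$, then $i$ lies on a wall and $t_i-\ell\le t_j<t_i$. In this case $\hat t_i-\hat t_j=\ell$.

For any row $i$, put $t=t_i$ and $v=T^*e_i$, so that $\|v\|\le1$. For $k\ge1$, define

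$$\Theta_k=\sum_{d=1}^{k-1}T_{t-d}^*T_{t-d},\qquad R_k=(I+\mu\Theta_k)^{-1},$$

$$p_i(k)=\|T_{t-k}R_kv\|^2,\qquad q_i(k)=(1+\mu)\langle v,\Theta_kR_k^2v\rangle .$$

These quantities do not depend on $\sigma$. If $i$ lies on a wall and $t-\ell\le t_j<t$, then rows $i$ and $j$ share at most one block of $\Psi$. On that block, $\Psi^{-1}=R_\ell$. Hence

$$\sum_{j:\ \hat t_j<\hat t_i}|G_{ij}|^2=p_i(\ell)+q_i(\ell). \tag{3.3}$$

The first term comes from the preceding wall, and the second from the rows in between.

With $U=T_{t-k}$, the matrix inversion identity gives

$$R_k-R_{k+1}=R_kU^*(\mu^{-1}I+UR_kU^*)^{-1}UR_k\ge\tfrac12R_kU^*UR_k .$$

Summing over $k$ yields $\sum_kp_i(k)\le2$. By the choice of the law of $\ell$,

$$\mathbf E[\ell\,p_i(\ell)]\le2/\lambda .$$

Next, for every $\theta\ge0$,

$$\int_1^\infty\frac{(1+\mu)\theta}{(1+\mu\theta)^2}\,\frac{d\mu}\mu\le2 .$$

By the spectral theorem for $\Theta_k$, the average of $q_i(k)$ over $\mu$ is at most $2/(N\lambda)$. Thus $\mathbf E[\ell\,q_i(\ell)]\le2/\lambda$.

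Given $\ell$, row $i$ lies on a wall with probability $1/\ell$. By (3.3) and symmetry,

$$\mathbf E\sum_{i,j\in D}|G_{ij}|^2(\hat t_i-\hat t_j)^2\le2\sum_{i\in D}\mathbf E\big[\ell\,(p_i(\ell)+q_i(\ell))\big]\le\frac{8nm^3}\lambda . \tag{3.4}$$

It remains to pass from $G$ to $P$. For a real, finitely supported $f$, we have $P[G,f](I-P)=GPf(I-P)$. By (3.2), applied to this block and its adjoint,

$$\sum_{i,j}|P_{ij}|^2(f_i-f_j)^2\le\alpha_1^{-4}\sum_{i,j}|G_{ij}|^2(f_i-f_j)^2 .$$

Add these inequalities for $f=1_D\cos(\beta\hat t)$ and $f=1_D\sin(\beta\hat t)$, where $\beta=m^{-1/4}$. Write $\Delta=\hat t_i-\hat t_j$, and note that $|\Delta|\le|i-j|+N$. A pair inside $D$ receives the weight $4\sin^2(\beta\Delta/2)$, which lies between $\beta^2\Delta^2-\beta^4\Delta^4$ and $\beta^2\Delta^2$. Pairs with exactly one index in $D$ contribute $O(m^2)$. Dividing by $\beta^2$, we obtain

$$\sum_{i,j\in D}|P_{ij}|^2\Delta^2\le\alpha_1^{-4}\sum_{i,j\in D}|G_{ij}|^2\Delta^2+O(m^{5/2}).$$

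Now use (3.4). ∎

An area-preserving change of coordinates spreads the gain in the time direction over both directions.

**THEOREM 3.4.** Let $T\in\mathcal T(n,\alpha)$ and $\varepsilon>0$. There are constants $C\ge1$ and $\alpha_2>0$ depending only on $n,\alpha,\varepsilon$, a function $h:\mathcal I\to[-C,C]$, and points $\zeta_i\in\mathbf R^2$, with the following properties.

(i) The space $e^h\operatorname{ran}T$ is the range of an operator in $\mathcal T(n,\alpha_2)$.

(ii) The Euclidean distances satisfy $C^{-1}|i-j|-C\le|\zeta_i-\zeta_j|\le C|i-j|+C$.

(iii) The orthogonal projection $P$ onto $e^h\operatorname{ran}T$ satisfies

$$\sum_{k:\,|\zeta_k-\zeta_i|\le r}\ \sum_l|P_{kl}|^2|\zeta_k-\zeta_l|^2\le\varepsilon r^2,\qquad\forall i\in\mathcal I,\ \forall r\ge C .$$

**PROOF.** Put $C_0=4n/a_0+8n/\alpha_1^4$. Choose $N$ so large that $8\pi C_0\lambda^{-1/2}\le\varepsilon$. Partition $\mathbf Z^2$ into tiles, and put

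$$\zeta_i=(\lambda^{-1/4}s_i,\ \lambda^{1/4}\hat t_i).$$

By Lemmas 3.2 and 3.3, each tile $D$ has a choice of parameters whose projection $P^D$ satisfies

$$\sum_{k,l\in D}|P^D_{kl}|^2|\zeta_k-\zeta_l|^2\le C_0\lambda^{-1/2}m^3+o(m^3).$$

Define $u=a\varphi$, $w$ and $\hat t$ on each tile by its own parameters, and put $h=u+\log w$. The function $u$ is $a_0$-Lipschitz on all of $\mathbf Z^2$, because it takes values in $[0,a_0]$ along the edges of the tiles. Hence $(\bar wC_1)^{-1}we^uTe^{-u}\in\mathcal T(n,\alpha_2)$, which gives (i). Property (ii) holds because $|\hat t_i-t_i|\le N$.

This global operator has the same rows as (3.1) at the sites of $D$ at distance at least two from $D^c$. If $\operatorname{dist}(z_k,D^c)>\sqrt m+2$, Lemma 3.1(i) therefore gives

$$|P_{kl}-P^D_{kl}|\le2(1-\alpha_2^2)^{\lfloor\sqrt m\rfloor}.$$

The other rows of $D$, and the pairs with $|k-l|>\sqrt m$, contribute $o(m^3)$ to the sum below. So we may fix $m$, depending only on $n,\alpha,N$, such that every tile satisfies

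$$\sum_{k\in D}\sum_l|P_{kl}|^2|\zeta_k-\zeta_l|^2\le2C_0\lambda^{-1/2}m^3 .$$

With $m$ fixed, $h$ is bounded as required.

The map $(s,t)\mapsto(\lambda^{-1/4}s,\lambda^{1/4}t)$ preserves area. For large $r$, it carries every tile containing a row $k$ with $|\zeta_k-\zeta_i|\le r$ into the disc of radius $2r$ about $\zeta_i$. These tiles have total area at most $4\pi r^2$, and (iii) follows. ∎

## 4 SELECTING THE CONSTRAINTS

Let $c_1$ be an absolute constant such that

$$\sinh^2(6\log(1+\xi))\le c_1(\xi^2+\xi^{12}),\qquad\forall\xi\ge0 .$$

Apply Theorem 3.4 with $\varepsilon=(\log2)/(8c_1)$, and let $P$ be the resulting projection. All constants in this section depend only on $n$ and $\alpha$.

We seek $S$ for which the self-adjoint operator

$$X=P-1_{\mathcal I\setminus S}$$

is invertible. For a finite set $W$ of rows, let $X_W$ be the corresponding principal submatrix. It depends only on $S\cap W$.

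**LEMMA 4.1.** Let $S$ be the determinantal random set with kernel $P$ (see the Appendix). For every finite $W$, the matrix $X_W$ is almost surely invertible, and

$$\mathbf E\,|(X_W^{-1})_{ij}|\le C(1+|i-j|)^{-5},\qquad\forall i,j\in W .$$

**PROOF.** Almost sure invertibility follows from (A.1). Put $\rho=|\zeta_i-\zeta_j|$. By Lemma A.1(i) and Theorem 3.4(ii), we may assume $\rho\ge2$. Define

$$r_k=\max(1,|\zeta_k-\zeta_i|),\qquad f_k=6\max(0,\log(\rho/r_k)).$$

Then $f$ is finitely supported and $f_i-f_j=6\log\rho$. If $r_k\le r_l$, then

$$0\le f_k-f_l\le6\log(1+|\zeta_k-\zeta_l|/r_k),$$

and this difference vanishes unless $r_k<\rho$. Thus

$$\sum_{k,l}|P_{kl}|^2\sinh^2(f_k-f_l)\le2c_1\sum_{k:\,r_k<\rho}\sum_l|P_{kl}|^2\left(\frac{|\zeta_k-\zeta_l|^2}{r_k^2}+\frac{|\zeta_k-\zeta_l|^{12}}{r_k^{12}}\right).$$

The twelfth-power terms have a bounded sum, by exponential decay and Theorem 3.4(ii). So do the quadratic terms with $r_k$ below the constant of Theorem 3.4. Beyond that constant, each dyadic shell $r<r_k\le2r$ contributes at most $4\varepsilon$ to the sum of quadratic terms. The right side is therefore at most

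$$C+8c_1\varepsilon\log_2\rho=C+\log\rho .$$

By (A.3) and Lemma A.1(ii), the expectation is at most $C\rho^{-5}$. Theorem 3.4(ii) completes the proof. ∎

**PROOF OF THEOREM 2.1.** Fix $c>0$ with $|P_{ik}|\le Ce^{-3c|i-k|}$. Partition $\mathbf Z^2$ into a grid of squares $F_\nu$, $\nu\in\mathbf Z^2$, of side $r$. Let $W_\nu$ be the union of $F_\nu$ and its eight neighbors. We use the same letters for the rows at these sites. For $k\in W_\nu$, let $d_k$ be the distance from $z_k$ to $\mathbf Z^2\setminus W_\nu$. Put $g^\nu=X_{W_\nu}^{-1}$ and

$$Z_\nu=\sum_{j\in F_\nu}\sum_{k\in W_\nu}\big(r^{-3}+e^{-cd_k}\big)\,|g^\nu_{kj}|,$$

with $Z_\nu=\infty$ if $X_{W_\nu}$ is singular.

*A sufficient condition for invertibility.* Suppose $Z_\nu\le\delta\le1$ for all $\nu$. The operator $Y=\sum_\nu1_{W_\nu}g^\nu1_{F_\nu}$ has norm at most $9r^3$, and

$$XY=I+\mathcal E,\qquad\mathcal E=\sum_\nu(I-1_{W_\nu})P\,1_{W_\nu}g^\nu1_{F_\nu}.$$

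The block $1_{F_{\nu'}}\mathcal E1_{F_\nu}$ vanishes if $|\nu-\nu'|\le1$. Otherwise, for $i\in F_{\nu'}$ and $k\in W_\nu$, we have both $|i-k|\ge d_k$ and $|i-k|\ge|\nu-\nu'|-1$. So

$$\sum_{i\in F_{\nu'}}|P_{ik}|\le Ce^{-cd_k}e^{-c|\nu-\nu'|},$$

and the block has norm at most $C\delta e^{-c|\nu-\nu'|}$. The Schur test for blocks gives $\|\mathcal E\|\le C\delta$, with $C$ independent of $r$. Fix $\delta$ so that $C\delta\le1/2$. Then $X$ is onto. Being self-adjoint, it is invertible, and $\|X^{-1}\|\le18r^3$.

*Meeting the condition.* If $j\in F_\nu$ and $k\in W_\nu$, then $d_k\ge r/2$ or $|k-j|\ge r/2$. Under the determinantal law with kernel $P$, Lemma 4.1 gives

$$\mathbf EZ_\nu\le C(r^{-1}+r^4e^{-cr/2}).$$

Hence $\Pr(Z_\nu>\delta)\to0$ as $r\to\infty$, uniformly in $\nu$. By Lemmas 3.1(i) and A.1(iii), the same holds under the determinantal law with kernel $P_r$, formed from the operator in Theorem 3.4(i).

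Under this second law, the event $\{Z_\nu>\delta\}$ is independent of the whole family of such events with $|\nu'-\nu|\ge4$. Indeed, their windows lie at distance greater than $r$ from $W_\nu$. Fix $r$ so that each event has probability at most $1/(49e)$.

The Lovász local lemma (Alon and Spencer, 2016, Corollary 5.1.2) says that finitely many events can be avoided simultaneously if each has probability at most $1/(e(d+1))$ and is mutually independent of all but $d$ of the others. Here $d=48$. Each event depends on finitely many rows, so compactness of $\{0,1\}^{\mathcal I}$ gives a set $S$ with $Z_\nu\le\delta$ for all $\nu$.

*Conclusion.* We have $Xv=1_Sv$ for $v\in\operatorname{ran}P$, and $Xv=-1_{\mathcal I\setminus S}v$ for $v\in\ker P$. Since $X$ is invertible, restriction maps $\operatorname{ran}P=e^h\operatorname{ran}T$ bijectively onto $\ell^2(S)$, with lower bound $1/(18r^3)$. Restriction commutes with $e^h$. Therefore $S$ is a row basis of $T$, with lower bound $e^{-2\|h\|_\infty}/(18r^3)$. ∎

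## 5 AN APPLICATION TO FRAMES AND SPLINES

A family $\{f_i\}$ in a Hilbert space is a *frame* if $U:f\mapsto(\langle f,f_i\rangle)$ is bounded and bounded below as a map into $\ell^2$. It is a *Riesz basis* if $U$ is also onto.

**THEOREM 5.1.** (i) Let $\{f_i\}$ be a frame whose indices are attached to sites of $\mathbf Z^2$, boundedly many per site. If its Gram matrix has finite range, then it contains a Riesz basis.

(ii) Let $\psi$ be a continuous, compactly supported function on $\mathbf R^2$ whose integer translates are a Riesz basis of their closed span $V\subseteq L^2(\mathbf R^2)$. Let $\Lambda\subseteq\mathbf R^2$ have boundedly many points in each unit square, and suppose $\sum_{y\in\Lambda}|f(y)|^2$ is comparable to $\|f\|^2$ on $V$. Then there is $S\subseteq\Lambda$ such that $f\mapsto f|S$ is an isomorphism of $V$ onto $\ell^2(S)$.

**PROOF.** For (i), the Gram operator $UU^*$ has the closed range $\operatorname{ran}U$. Take a row basis of it. For (ii), take a row basis of the matrix $(\psi(y-k))_{y\in\Lambda,\,k\in\mathbf Z^2}$, which has finite range and is bounded below. ∎

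A set $\Lambda$ as in (ii) always exists. The restrictions of $V$ to the unit square form a finite-dimensional space, and one may repeat periodically a finite set of points which determines them. Thus every such bivariate space has nodes at which arbitrary square-summable data can be interpolated uniquely and stably.

The next two examples mark the limits of Theorem 2.1.

**EXAMPLE 1.** Finite range cannot be replaced by Gaussian decay. The time-frequency shifts of a Gaussian along $(\frac12\mathbf Z)^2$ form a frame for complex $L^2(\mathbf R)$. Its Gram matrix has closed range, and its entries have modulus $e^{-c|i-j|^2}$. A row basis would give a subfamily which is a Riesz basis. By the density theorems of Seip (1992), this subfamily would have lower density greater than one and upper density less than one, which is impossible.

**EXAMPLE 2.** The plane cannot be replaced by the 3-regular tree. Let $T$ send a function on the vertices to its differences along the edges. Then $T^*T\ge(3-2\sqrt2)I$, so a row basis $S$ would make $T_S$ invertible.

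An edge $e\in S$ divides its component in the forest $S$ into two parts. The function $T_S^{-1}1_{\{e\}}$ is constant on each part, and the two constants differ by one. So one part has at most $4\|T_S^{-1}\|^2$ vertices. It follows that paths in $S$ have bounded length, and all components are finite. The indicator of a component then lies in $\ker T_S$, a contradiction.

**REMARK.** We do not know whether Theorem 2.1 holds on $\mathbf Z^d$ for $d\ge3$, since the logarithmic weight in Lemma 4.1 is special to the plane. The constant $c(n,\alpha)$ given by the proof is very small, and we have not tried to improve it.

## APPENDIX

Let $0\le\Pi\le I$ on $\ell^2(\mathcal I)$. The *determinantal random set* $S$ with kernel $\Pi$ is defined by $\Pr(F\subseteq S)=\det\Pi_F$ for all finite $F$. For its existence, see Lyons (2003, section 8). By inclusion–exclusion, for $U\subseteq W$ with $W$ finite,

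$$p_W(U):=\Pr(S\cap W=U)=(-1)^{|W\setminus U|}\det(\Pi_W-1_{W\setminus U}). \tag{A.1}$$

Expansion in principal minors gives, for finitely supported $a$,

$$\mathbf E\prod_{k\in S}(1+a_k)=\det(I+a\Pi). \tag{A.2}$$

If $\Pi$ vanishes between two disjoint sets of indices, then the intersections of $S$ with these sets are independent.

Let $c_{ij}(U)$ be the $(i,j)$ cofactor of the Hermitian matrix $\Pi_W-1_{W\setminus U}$. Put $\Gamma_W(i,j)=\sum_{U\subseteq W}|c_{ij}(U)|$. By (A.1) and Cramer's rule,

$$\mathbf E\,\big|\big((\Pi_W-1_{W\setminus S})^{-1}\big)_{ij}\big|\le\Gamma_W(i,j). \tag{A.3}$$

**LEMMA A.1.** (i) $\Gamma_W(i,j)\le2$.

(ii) If $\Pi=P$ is a projection, $i\ne j$, and $f$ is real and finitely supported, then

$$\Gamma_W(i,j)\le4\exp\Big(f_j-f_i+\sum_{k,l}|P_{kl}|^2\sinh^2(f_k-f_l)\Big).$$

(iii) The laws of two kernels $\Pi$ and $\Pi'$ satisfy $\sum_U|p_W(U)-p'_W(U)|\le2|W|^2\|\Pi-\Pi'\|$.

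**PROOF.** By (A.1) for $W\setminus\{i\}$, we have $\Gamma_W(i,i)=2$. Let $i\ne j$. The cofactor $c_{ij}$ does not depend on whether $i$ or $j$ is selected. Fix $U\subseteq W\setminus\{i,j\}$, and let $p_{00},p_{10},p_{01},p_{11}$ be the probabilities of $U$, $U\cup\{i\}$, $U\cup\{j\}$ and $U\cup\{i,j\}$. The Desnanot–Jacobi identity and (A.1) give

$$|c_{ij}(U)|^2=(p_{11}+p_{01})(p_{11}+p_{10})-p_{11}(p_{00}+p_{10}+p_{01}+p_{11})\le p_{10}p_{01}.$$

Therefore

$$\Gamma_W(i,j)\le4\sum_{U\subseteq W\setminus\{i,j\}}\sqrt{p_W(U\cup\{i\})\,p_W(U\cup\{j\})}. \tag{A.4}$$

The arithmetic–geometric mean inequality yields (i).

For (ii), first note that $\Gamma_W(i,j)$ does not decrease when an index $k$ is added to $W$. Indeed, the new cofactor is affine in the $(k,k)$ entry, with slope equal to the old cofactor up to sign. So each old cofactor is, up to sign, the difference of two new ones. We may thus assume that $W$ contains the support of $f$.

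Write $f(S)=\sum_{k\in S}f_k$. Since $f(U\cup\{i\})-f(U\cup\{j\})=f_i-f_j$, the Cauchy–Schwarz inequality in (A.4) gives

$$\Gamma_W(i,j)\le4e^{f_j-f_i}\big(\mathbf Ee^{2f(S)}\ \mathbf Ee^{-2f(S)}\big)^{1/2}.$$

By (A.2), the two expectations are the determinants of the positive operators $A_\pm=I+P(e^{\pm2f}-I)P$, which differ from $I$ by finite rank. The eigenvalues of $A_+A_-$ are positive, so

$$\det(A_+A_-)\le\exp\operatorname{tr}(A_+A_--I).$$

Using $P_{kk}=\sum_l|P_{kl}|^2$ and then symmetry in $k$ and $l$, we find

$$\operatorname{tr}(A_+A_--I)=\sum_{k,l}|P_{kl}|^2\big(e^{2(f_k-f_l)}-1\big)=2\sum_{k,l}|P_{kl}|^2\sinh^2(f_k-f_l).$$

This proves (ii).

For (iii), differentiate (A.1) along the segment from $\Pi$ to $\Pi'$. The absolute values of the derivatives sum to at most $\sum_{i,j\in W}|\Pi_{ij}-\Pi'_{ij}|\,\Gamma_W(i,j)$, where $\Gamma_W$ refers to the intermediate kernel. Apply (i) and integrate. ∎
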